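\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\Pb}{{\mathsf P}}
\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\head}[1]{\par\vspace{0.25cm}\noindent{\bf #1}\ }

\begin{document}

\begin{center}
{\Large\bf Moment Determinacy of Polynomials in Poisson\\[3pt]
and Related Variables via Probability Ratios}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.3cm}\noindent
{\small {\bf Abstract.} Let $N_1,\dots,N_d$ be independent counting variables whose probabilities satisfy $\log(f_i(k)/f_i(k+1))\sim\nu_i(\log k)^\alpha$ with $\nu_i>0$, $\alpha\ge0$. Poisson and negative binomial variables are examples. We ask for which real polynomials $p$ the law of $p(N_1,\dots,N_d)$ is determined by its moments. For degree at most two, this is so exactly when the quadratic part of $p$ does not change sign on the positive orthant. For degree at least three, the law is indeterminate unless $p$ is a polynomial in one linear form. In that case the answer depends on how well the form is approximated by rational ones. We find the sharp threshold when the degree is odd or the coefficients of the form have one sign, and locate it within a factor of two otherwise; equality at the threshold is not decided. For Poisson variables and algebraic coefficients the classification is complete. As an illustration, the cube $(N_1+\xi N_2)^3$ of a combination of Poisson variables is indeterminate for almost every $\xi\in(0,1)$, but determinate for a dense $G_\delta$ set of $\xi$.}

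\section{Introduction}

This paper concerns uniqueness in the classical moment problem [1]. A random variable $X$ with finite moments $m_r=\E[X^r]$, $r\in\N=\{1,2,\dots\}$, is called M-determinate (M-det) if no other distribution on $\R$ has the same moments. Otherwise it is M-indeterminate (M-indet). For $X\ge0$ one may admit only competitors on $\R_+=[0,\infty)$. Our results are the same in both senses; see Section 5.

The usual checkable conditions, surveyed in [2], measure how light the tails are. Carleman's conditions, $\sum m_{2r}^{-1/(2r)}=\infty$ on $\R$ and $\sum m_r^{-1/(2r)}=\infty$ on $\R_+$, give determinacy. Krein's logarithmic integral gives indeterminacy. Extending the work of Wei and Zhang [3], Lin and Stoyanov [4] recently proved a ratio test for a density $f$. On the half-line it reads
\[
{\rm (D)}\qquad \limsup_{x\to\infty}\frac{f(x+\phi(x))}{f(x)}<1
\quad\Longrightarrow\quad X \mbox{ and } X^2 \mbox{ are M-det},
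\]
where the step $\phi$ is regular and grows at most logarithmically. They call the behaviour of this ratio the dropping speed of $f$. The conclusion stops at the square. By Krein's criterion, $X^3$ is M-indet even for a density proportional to $1/\Gamma(x+1)$, for which $f(x+1)/f(x)\to0$.

A ratio test is especially natural for counting variables, whose laws are often defined through $f(k+1)/f(k)$. We ask what the dropping speed of such variables implies for their higher powers, their products and, in general, for all polynomials in them.

For normal variables the corresponding problem was studied by Berg [5] and Slud [6], and for products of gamma-type variables by Lin and Stoyanov [7]. In those results the weight of the tails decides. For counting variables it does not. If $N_1,N_2$ are independent Poisson variables, we shall see that
\[
(N_1+2N_2)^3 \ \mbox{ is M-det}, \qquad (N_1+\sqrt2\,N_2)^3 \ \mbox{ and } \ N_1^3+N_2 \ \mbox{ are M-indet}.
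\]
What matters is how the dropping speed compares with the number of values of the polynomial, where values exponentially close to each other count as one.

The closest earlier work is that of Borichev and Sodin [8]. They give a criterion for measures carried by the zeros of an entire function of Hamburger's class. It applies to exponential weights on the $n$th powers of the integers, so for a single variable the threshold $2\pi\cot(\pi/n)$ below is essentially known. The discrete conditions of Krein type in [9] and [10] are designed for laws which charge all integers in their range. The values of a polynomial in several variables may be dense in $\R$, may come in tight clusters, or may form an irregular set of integers. We are not aware of an earlier classification for such laws.

Section 2 contains three theorems and four corollaries. Five lemmas are proved in Section 3 and the main results in Section 4. Section 5 has comments, including the cases left open, and an example.

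\section{Main Theorems and Corollaries}

Write $\N_0=\{0,1,2,\dots\}$.

\head{Assumption 1.} The components of $N=(N_1,\dots,N_d)$ are independent and take values in $\N_0$, with $f_i(k)=\Pb\{N_i=k\}>0$ for all $k\in\N_0$. For some $\alpha\ge0$ and $\nu_1,\dots,\nu_d>0$,
\[
\log\frac{f_i(k)}{f_i(k+1)}\sim\nu_i(\log k)^\alpha,\qquad k\to\infty,\quad i=1,\dots,d.
\]

Poisson variables with arbitrary means have $\alpha=1$ and $\nu_i=1$. Geometric and negative binomial variables have $\alpha=0$. Each $f_i$ obeys the inequality in (D) with $\phi=1$.

Put $\ell(y)=(\log(\e+y))^\alpha$ and $\|k\|=\nu_1k_1+\dots+\nu_dk_d$. Summation gives $-\log f_i(k)\sim\nu_ik\ell(k)$, and therefore
\begin{equation}\label{mass}
-\log\Pb\{N=k\}\sim\|k\|\,\ell(\|k\|),\qquad k\in\N_0^d,\quad \|k\|\to\infty .
\end{equation}
Indeed, coordinates smaller than $\|k\|/\log\|k\|$ contribute a negligible amount, and $\ell(k_i)\sim\ell(\|k\|)$ for the others. The proofs of the three theorems use only (\ref{mass}).

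Throughout, $p$ is a real polynomial in $d$ variables of degree $n\ge1$, $p_j$ is its homogeneous part of degree $j$, and
\[
X=p(N).
\]
All moments of $X$ are finite. We call $p$ a {\it ridge polynomial} if $p(k)=q(a\cdot k)$ for some $a\in\R^d$ and some polynomial $q$ in one variable.

\subsection{Quadratic Polynomials and Non-Ridge Polynomials}

\head{Theorem 1.} {\it Let Assumption 1 hold and $n\le2$. Then $X$ is M-det if and only if $p_2\ge0$ on $\R_+^d$ or $p_2\le0$ on $\R_+^d$.}

\head{Theorem 2.} {\it Let Assumption 1 hold and $n\ge3$. If $p$ is not a ridge polynomial, then $X$ is M-indet.}

\vspace{0.2cm}
Neither theorem places an arithmetic restriction on the coefficients.

\subsection{Ridge Polynomials}

Let $p(k)=q(a\cdot k)$. After renumbering the variables and rescaling $a$, we may suppose that
\begin{equation}\label{norm}
a_1=1,\qquad |a_i|/\nu_i\le1/\nu_1,\quad i=1,\dots,d.
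\end{equation}
Let $\langle x\rangle$ be the distance from $x$ to the nearest integer. For $R>0$ define
\[
H(R)=\min\{h\in\N:\ \langle ha_i\rangle\le\e^{-R}\ \mbox{ for all } i\},
\]
which is finite by Dirichlet's theorem. Thus $H(R)$ is the common denominator of the $a_i$ as seen with precision $\e^{-R}$. We need two numbers:
\[
\tau=\limsup_{R\to\infty}\frac{\nu_1\ell(R)}{H(R)}\in[0,\infty],\qquad
\sigma=\nu_1\max_i\frac{\max\{-a_i,0\}}{\nu_i}\in[0,1].
\]
The first compares the dropping speed with the denominator. The second is zero when all $a_i\ge0$. Finally, put
\[
A_n=\pi\cot(\pi/n),\qquad B_n=\pi/\sin(\pi/n),
\]
and
\[
\begin{array}{ll}
\tau_-=\tau_+=2\max\{A_n,\ \sigma(A_n+B_n)\} & \mbox{ if $n$ is odd},\\[4pt]
\tau_-=2A_n,\quad \tau_+=2A_n\max\{1,2\sigma\} & \mbox{ if $n$ is even}.
\end{array}
\]

\head{Theorem 3.} {\it Let Assumption 1 hold and $X=q(a\cdot N)$, where $q$ has degree $n\ge3$ and $a$ satisfies $(\ref{norm})$.

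{\rm (i)} If $\tau<\tau_-$, then $X$ is M-indet.

{\rm (ii)} If $\tau>\tau_+$, then $X$ is M-det.}

\vspace{0.2cm}
The two thresholds coincide if $n$ is odd or $\sigma\le1/2$. If all $a_i\ge0$, both equal $2\pi\cot(\pi/n)$.

\subsection{Corollaries}

\head{Corollary 1.} {\it Let $N_1,\dots,N_d$ be independent Poisson variables and let the coefficients of $p$ be algebraic numbers. Then $p(N)$ is M-det if and only if at least one of the following holds:

{\rm (i)} $n\le2$ and $p_2$ does not change sign on $\R_+^d$;

{\rm (ii)} $p(k)=q(b\cdot k)$ for some $b\in\Z^d$ and some polynomial $q$.}

\head{Corollary 2.} {\it Let $N_1,N_2$ be independent Poisson variables and $n\ge3$ an integer. Let $\xi\in(0,1)$ be irrational, and let $h_j$ be the denominators of its continued fraction convergents. Then $(N_1+\xi N_2)^n$ is M-det if
\[
\limsup_{j\to\infty}\frac{\log\log h_{j+1}}{h_j}>2\pi\cot\frac{\pi}{n},
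\]
and M-indet under the opposite strict inequality. In particular, it is M-indet for almost every $\xi$, and M-det for all $\xi$ in a dense $G_\delta$ subset of $(0,1)$.}

\head{Corollary 3.} {\it Let Assumption 1 hold with $\alpha=0$, so that $f_i(k+1)/f_i(k)\to\theta_i\in(0,1)$, and let $n\ge3$. Then $p(N)$ is M-indet unless $p(k)=q(b\cdot k)$ with integers $b_i$ having no common factor. If $p$ has this form and all $b_i\ge0$, then $p(N)$ is M-det if
\[
\max_{i:\,b_i>0}\theta_i^{1/b_i}<\e^{-2\pi\cot(\pi/n)},
\]
and M-indet under the opposite strict inequality.}

\vspace{0.2cm}
The last corollary is the one-variable case (compare [8]), written as a ratio test. If we formally put $n=2$, its first condition becomes (D) with $\phi=1$.

\head{Corollary 4.} {\it Let $Y$ take values in $\N_0$ with probabilities $f(k)>0$ and have finite moments. Let $q$ be a real polynomial of degree $n\ge3$. Then
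\begin{align*}
\limsup_{k\to\infty}\frac{f(k+1)}{f(k)}<\e^{-2\pi\cot(\pi/n)}&\quad\Longrightarrow\quad q(Y)\mbox{ is M-det},\\
\liminf_{k\to\infty}\frac{f(k+1)}{f(k)}>\e^{-2\pi\cot(\pi/n)}&\quad\Longrightarrow\quad q(Y)\mbox{ is M-indet}.
\end{align*}}

\section{Auxiliary Lemmas}

We use three known facts about a random variable $X$ with distribution $F$ and finite moments. The first two are classical [1, Chapter 2]. The third is a special case of a theorem of Volberg [11], in the form given by S.~Sodin [12, Corollary 1.3].

\begin{enumerate}
\item[(F1)] If $X$ is M-det, then the polynomials are dense in $L^2(F)$.
\item[(F2)] If $X$ is M-indet, there is a constant $C$ such that $|V(\ii)|^2\le C\,\E|V(X)|^2$ for all polynomials $V$.
\item[(F3)] If $\E\exp(c\sqrt{X_+}+cX_-)<\infty$ for some $c>0$, where $X_\pm=\max\{\pm X,0\}$, then $X$ is M-det.
\end{enumerate}

We also need the standard integrals
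\begin{equation}\label{int}
\int_0^\infty\log|1-u^{-n}|\dd u=A_n,\qquad \int_0^\infty\log(1+u^{-n})\dd u=B_n,\qquad n\ge2.
\end{equation}
Note that $A_2=0$ and $A_n>0$ for $n\ge3$. Below, $C$ denotes positive constants which may change from line to line.

For $\rho>0$, call a set $T\subset[1,\infty)$ {\it $\rho$-regular} if, as $y\to\infty$,

(a) \ $\#(T\cap[1,y])\sim\rho\,y\ell(y)$;

(b) \ $\#(T\cap[y,y+1])=O(\ell(y))$;

(c) \ $\dist(y,T\setminus\{y\})\ge\e^{-o(y)}$ for $y\in T$.

\noindent
For such a set and $n\ge2$, the product $\Pi_T(z)=\prod_{t\in T}(1-z/t^n)$ is an entire function. The first lemma is a variant of the classical asymptotics of canonical products [13, Chapters I and II]. It allows the zeros to be almost exponentially close.

\head{Lemma 1.} {\it Let $T$ be $\rho$-regular and $n\ge2$. Then $\log\Pi_T(-y^n)\sim B_n\rho\,y\ell(y)$ as $y\to\infty$. If $y\to\infty$ in such a way that $\dist(y,T\setminus\{y\})\ge\e^{-o(y)}$, then}
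\[
\sum_{t\in T,\ t\ne y}\log|1-(y/t)^n|=(A_n\rho+o(1))\,y\ell(y).
\]

\noindent{\bf Proof.} The sum is $\sum g(t/y)$ with $g(u)=\log|1-u^{-n}|$. By (a), the measures $(y\ell(y))^{-1}\sum_{t\in T}\delta_{t/y}$ converge to $\rho\dd u$ on compact subintervals of $(0,\infty)$. In view of (\ref{int}), it remains to control the terms with $t/y$ near $0$, $1$ or $\infty$.

There are $O(\ell(y))$ terms with $0<|t-y|<2$, and each of them is $o(y)$. Next, let $\varepsilon>0$ be small and consider the terms with $t<\varepsilon y$, or $2\le|t-y|<\varepsilon y$, or $t>y/\varepsilon$. Group them by unit intervals. Use (b), the piecewise monotonicity of $|g|$, and the bound $\ell(yu)\le C\ell(y)\sqrt{1+u}$. For large $y$, the total modulus of these terms is at most
\[
Cy\ell(y)\Big(\int_0^{2\varepsilon}+\int_{1-2\varepsilon}^{1+2\varepsilon}+\int_{1/(2\varepsilon)}^\infty\Big)|g(u)|\sqrt{1+u}\dd u .
\]
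The integrals tend to zero with $\varepsilon$. This proves the second claim. The first follows in the same way with $g(u)=\log(1+u^{-n})$, which has no singularity at $1$.

\vspace{0.2cm}
The next lemma uses the residues of the reciprocal of an entire function. This device goes back to Hamburger; see [8].

\head{Lemma 2.} {\it Let $X$ be any random variable with finite moments, let $T,T'$ be $\rho$-regular, and let $c>0$. Each of the following conditions implies that $X$ is M-indet.

{\rm (i)} $n\ge3$, $c<2A_n\rho$, and $\Pb\{X=t^n\}\ge\e^{-ct\ell(t)}$ for all large $t\in T$.

{\rm (ii)} $n\ge2$, $c<2(A_n+B_n)\rho$, $\Pb\{X=t^n\}\ge\e^{-ct\ell(t)}$ for all large $t\in T$, and $\Pb\{X=-t^n\}\ge\e^{-ct\ell(t)}$ for all large $t\in T'$.}

\vspace{0.1cm}\noindent{\bf Proof.} After deleting finitely many points, the bounds hold for all $t$. Put $W(z)=\Pi_T(z)$ in case (i) and $W(z)=\Pi_T(z)\Pi_{T'}(-z)$ in case (ii). The zeros $\lambda=\pm t^n$ of $W$ are simple, and Lemma 1 gives
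\begin{equation}\label{der}
\log|W'(\lambda)|\sim c_0\,t\ell(t).
\end{equation}
Here $c_0=A_n\rho$ in case (i) and $c_0=(A_n+B_n)\rho$ in case (ii), so that $2c_0>c$.

By (b), there is a sequence $y\to\infty$ whose distance from $T\cup T'$ is at least $1/(C\ell(y))$. On the circle $|z|=y^n$,
\[
|\Pi_T(z)|\ge|\Pi_T(y^n)|=\exp\{(A_n\rho+o(1))y\ell(y)\},
\]
and the same lower bound holds for $|\Pi_{T'}(-z)|$. If ${\rm Re}\,z\ge0$, every factor of $\Pi_{T'}(-z)$ has modulus at least $1$, and those with $t\le y$ have modulus at least $\sqrt2$. If ${\rm Re}\,z\le0$, the same is true of $\Pi_T(z)$. In both cases (i) and (ii) we conclude that $|W|\ge\e^{y/C}$ on these circles.

Integrating $z^r/W(z)$ over the circles, we obtain
\[
\sum_\lambda\frac{\lambda^r}{W'(\lambda)}=0,\qquad r\in\N_0.
\]
The series converge absolutely by (\ref{der}). Define $\psi(\lambda)=1/(W'(\lambda)\Pb\{X=\lambda\})$ at the zeros of $W$, and $\psi=0$ elsewhere. Since $2c_0>c$,
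\[
0<\E[\psi(X)^2]=\sum_\lambda\frac1{W'(\lambda)^2\,\Pb\{X=\lambda\}}<\infty,
\]
while $\E[X^r\psi(X)]=0$ for all $r$. By (F1), $X$ is M-indet.

\vspace{0.2cm}
Lemmas 3 and 4 supply the atoms needed in Lemma 2. The point of Lemma 3 is that $C_0$ does not depend on $\rho$.

\head{Lemma 3.} {\it Let $p$ be a non-ridge polynomial of degree $n\ge2$ such that $p_n$ is positive somewhere on $\R_+^d$. Then there is a constant $C_0$ with the following property. For every $\rho>0$ there is a $\rho$-regular set $T$ such that each $t\in T$ satisfies $t^n=p(k)$ for some $k\in\N_0^d$ with $\|k\|\le C_0t$.}

\vspace{0.1cm}\noindent{\bf Proof.} {\it Step 1: reduction to two variables.} By continuity and homogeneity, $p_n(u)>0$ for some $u\in\N^d$. We claim that for some $v\in\N_0^d$ the polynomial
\[
P(s,s')=p(su+s'v)
\]
is not a ridge polynomial. Suppose otherwise. The polynomial $q(s)=p(su)$ is not constant, so for each $v\in\N_0^d$ there is a number $\lambda(v)$ with $p(su+s'v)=q(s+\lambda(v)s')$. Fix $s_0$ with $q'(s_0)\ne0$. Differentiation in $s'$ at $(s_0,0)$ gives $\lambda(v)=a\cdot v$, where $a=\nabla p(s_0u)/q'(s_0)$. Taking $(s,s')=(0,1)$, we get $p(v)=q(a\cdot v)$ on $\N_0^d$, hence on $\R^d$. This is a contradiction.

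Fix such a $v$. The top-degree part $P_n$ of $P$ is positive at $(1,0)$, so it is positive at some $z\in\N^2$. Put $\gamma=P_n(z)^{1/n}$.

{\it Step 2: $P$ is not nearly constant on any line through $mz$.} For real $m>0$ let
\[
\Phi(m)=\min_{\omega\in\R^2,\ |\omega|=1}\ \sum_{r=1}^n\big(\partial_\omega^rP(mz)\big)^2,
\]
where $\partial_\omega$ is the derivative in the direction $\omega$. If $\Phi(m)=0$, then $P$ is constant on a line through $mz$. Its direction $\omega$ satisfies $P_n(\omega)=0$. There are only finitely many such directions, and none is parallel to $z$. Thus, if $\Phi$ had arbitrarily large zeros, some $\partial_\omega P$ would vanish on infinitely many distinct lines. It would then vanish identically, and $P$ would be a ridge polynomial.

So $\Phi(m)>0$ for large $m$. The function $1/\Phi$ is semialgebraic, and such a function grows at most polynomially [14, Section 2.6]. Hence $\Phi(m)\ge m^{-C}$ for large $m$.

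{\it Step 3: many values near $(\gamma m)^n$.} Let $m$ be a large integer and $J=\lfloor m^{1/4}\rfloor$. By Dirichlet's theorem there is a non-zero $h\in\Z^2$, with coordinates at most $J$ in modulus, such that
\[
|\nabla P(mz)\cdot h|\le|\nabla P(mz)|/J=O(m^{n-1}/J).
\]
For $j=0,\dots,J$, the points $mz+jh$ belong to $\N^2$, and $|jh|=O(\sqrt m)$. Put $Q_m(j)=P(mz+jh)$. Taylor's formula gives $Q_m(j)=\gamma^nm^n+O(m^{n-1})$, that is,
\begin{equation}\label{loc}
Q_m(j)^{1/n}=\gamma m+O(1),\qquad j=0,\dots,J.
\end{equation}

By Step 2, some non-constant term of the polynomial $Q_m$ has a coefficient of modulus at least $m^{-C_1}$, with $C_1>0$ fixed. Let $\eta_m=m^{-C_1-n}$. We claim that for every real $x$,
\begin{equation}\label{few}
\#\{j\in\{0,\dots,J\}:\ |Q_m(j)-x|\le\eta_m\}\le n .
\end{equation}
Otherwise, Lagrange interpolation at $n+1$ such integers would bound all coefficients of $Q_m-x$ by $(n+1)(1+J)^n\eta_m$. For large $m$ this is less than $m^{-C_1}$.

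{\it Step 4: selection.} Choose integers $0\le M_m=O(\ell(m))$ with $\sum_{m\le y}M_m\sim\gamma\rho\,y\ell(y)$. Go through all large $m$ in increasing order. For each $m$, select $M_m$ of the values $Q_m(j)$, one at a time, each at distance more than $\eta_m$ from all values selected before.

This is possible. By (\ref{loc}), only $O(\ell(m))$ earlier values can be within distance $1$ of some $Q_m(j)$. By (\ref{few}), each of them excludes at most $n$ indices $j$, and $\ell(m)=o(J)$.

Let $T$ consist of the positive $n$th roots of the selected values. Properties (a) and (b) follow from (\ref{loc}). Property (c) holds with a lower bound $y^{-C}$. Finally, a point $t=\gamma m+O(1)$ of $T$ comes from $k=su+s'v$ with $(s,s')=mz+O(\sqrt m)$. Hence $\|k\|\le C_0t$ with $C_0$ independent of $\rho$.

\head{Lemma 4.} {\it Let $a\in\R^d$, $R>0$, and let $M$ be an integer with $1\le M\le H(R)$. Then there are $M$ vectors $k\in\N_0^d$, each with $k_1+\dots+k_d<M$, such that the numbers $a\cdot k$ are at mutual distances at least $3^{-M}\e^{-R}$ modulo $1$.}

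\vspace{0.1cm}\noindent{\bf Proof.} Put $\eta_m=3^{-m}\e^{-R}$. We construct sets $S_m\subset\R/\Z$ of $m$ points $a\cdot k$, with $k_1+\dots+k_d<m$, whose mutual distances exceed $\eta_{m-1}$. Start with $S_1=\{0\}$, and let $m<M$. It is enough to find $s\in S_m$ and $i$ such that $s+a_i$ is at distance more than $\eta_m$ from $S_m$, for then we can adjoin this point.

Suppose there is no such pair. Then for each $i$ there is a map $\pi_i:S_m\to S_m$ with $\langle s+a_i-\pi_i(s)\rangle\le\eta_m$ for all $s$. This map is injective because $2\eta_m<\eta_{m-1}$, so it is a permutation. Summing over $s\in S_m$, we obtain
\[
\langle ma_i\rangle\le m\eta_m\le\e^{-R},\qquad i=1,\dots,d.
\]
This contradicts $m<H(R)$.

\vspace{0.2cm}
The last lemma provides test polynomials for (F2). Their zeros fill a lattice on a central interval, as happens for the extremal polynomials of a discrete variable studied by Rakhmanov [15]. Outside that interval we let the zeros thin out slowly, which gives the exact constants. Put $B_n^*=B_n$ for odd $n$ and $B_n^*=A_n$ for even $n$. In both cases
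\begin{equation}\label{plus}
\tau_+=2\max\{A_n,\ \sigma(A_n+B_n^*)\}.
\end{equation}

\head{Lemma 5.} {\it Let $q$ be a real monic polynomial of degree $n\ge3$ and let $\varepsilon>0$. There is $K>1$ with the following property. Let $(H,Y)$ run through a sequence with $H\in\N$ and $Y\to\infty$. Then there are a constant $C$ and real polynomials $V=V_{H,Y}$ with $|V(\ii)|=1$ such that, from some term of the sequence on,}
\begin{align}
|V(q(y))|&\le\e^{CHY}\dist(y,H^{-1}\Z), && -Y\le y\le KY,\label{mid}\\
\log|V(q(y))|&\le(A_n+\varepsilon)Hy, && y\ge KY,\label{right}\\
\log|V(q(y))|&\le(A_n+B_n^*+\varepsilon)H|y|, && y\le-Y.\label{left}
\end{align}

\noindent{\bf Proof.} Let $w:\R\to[0,1]$ be the continuous function which equals $1$ on $[-1,K]$, vanishes outside $(-K,K^2)$, and is affine in $\log|u|$ on $[-K,-1]$ and on $[K,K^2]$. For $v\ne0$ put
\[
U(v)=\int_\R\log|1-(v/u)^n|\,w(u)\dd u=|v|\int_\R\log|1-u^{-n}|\,w(vu)\dd u .
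\]
We have $|w(vu)-w(v\,{\rm sign}\,u)|\le|\log|u||/\log K$. Hence, by (\ref{int}), we can fix $K$ so large that
\[
U(v)\le\big(A_nw(v)+B_n^*w(-v)+\varepsilon/2\big)|v|,\qquad v\ne0.
\]
Since $w(-v)=0$ for $v\ge K$, it follows that
\begin{equation}\label{U}
\frac{U(v)}{|v|}\le\left\{\begin{array}{ll}A_n+\varepsilon/2,& v\ge K,\\[2pt] A_n+B_n^*+\varepsilon/2,& v\le-1.\end{array}\right.
\end{equation}

Let $Z$ consist of the points $m/H$, $m\in\Z$, at which the integer part of $\sum_{j\le m}w(j/(HY))$ increases. It contains all points of $H^{-1}\Z$ in $[-Y,KY]$. Add to it the remaining points of $H^{-1}\Z$ in $[-Y-1,KY+1]$; there are at most $2H$ of them. Then $\#Z=O(HY)$, the numbers $t/Y$, $t\in Z$, are uniformly bounded, and
\begin{equation}\label{weak}
\frac1{HY}\sum_{t\in Z}\delta_{t/Y}\to w(u)\dd u\quad\mbox{weakly}.
\end{equation}
Define
\[
V(x)=\prod_{t\in Z}\frac{x-q(t)}{|\ii-q(t)|},\qquad q_Y(v)=Y^{-n}q(Yv).
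\]
Then $|V(\ii)|=1$, $q_Y(v)\to v^n$ locally uniformly, and
\begin{equation}\label{split}
\log|V(q(Yv))|=\sum_{t\in Z}\log|q_Y(v)-q_Y(t/Y)|-\sum_{t\in Z}\log\frac{|\ii-q(t)|}{Y^n}.
\end{equation}

Consider the second sum. The ratio $|\ii-q(t)|/(1+|t|)^n$ is bounded above and below by positive constants. So, for small fixed $\delta>0$ and large $Y$, the terms with $|t|\le\delta Y$ contribute $O(HY\delta\log(1/\delta))$. The other terms equal $n\log|t/Y|+o(1)$ uniformly. By (\ref{weak}), the second sum is therefore
\[
HY\Big(n\int_\R\log|u|\,w(u)\dd u+o(1)\Big).
\]
In particular,
\begin{equation}\label{crude}
\log|V(q(Yv))|\le CHY\log(2+|v|),\qquad v\in\R.
\end{equation}

If $y=Yv\in[-Y,KY]$, a point $t$ of $H^{-1}\Z$ nearest to $y$ lies in $Z$. For this point $|q_Y(v)-q_Y(t/Y)|\le C|y-t|$. The other terms of the first sum in (\ref{split}) are bounded above by a constant. This proves (\ref{mid}).

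Suppose that (\ref{right}) or (\ref{left}) fails infinitely often, at points $y=Yv$. By (\ref{crude}) these $v$ are bounded, so along a subsequence $v\to v_0$ with $v_0\ge K$ or $v_0\le-1$. In the first sum of (\ref{split}) replace $\log$ by $\max\{\log,-L\}$, apply (\ref{weak}), and then let $L\to\infty$. We get
\[
\limsup\,(HY)^{-1}\log|V(q(Yv))|\le U(v_0).
\]
By (\ref{U}), this contradicts the assumed failure. The proof is complete.

\section{Proofs of the Main Results}

We shall use without comment that multiplying $X$ by a non-zero constant does not affect determinacy.

\head{Proof of Theorem 1.} If $p_2$ does not change sign on $\R_+^d$, we may suppose that $p_2\ge0$ there. Then both $X_-$ and $\sqrt{X_+}$ are at most $C(1+\|N\|)$. By (\ref{mass}), $\|N\|$ has a finite exponential moment. Hence $X$ is M-det by (F3).

Suppose that $p_2$ takes both signs on $\R_+^d$. Then $p_2$ is not a multiple of the square of a linear form, so $p$ is not a ridge polynomial. Apply Lemma 3 to $p$ and to $-p$, and let $C_0$ be the larger of the two constants. For every $\rho$ we obtain $\rho$-regular sets $T$ and $T'$. By (\ref{mass}), they satisfy the probability bounds of Lemma 2(ii) with $n=2$ and $c=2C_0$. As $A_2+B_2=\pi$, any $\rho>C_0/\pi$ shows that $X$ is M-indet.

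\head{Proof of Theorem 2.} The form $p_n$ does not vanish identically on $\R_+^d$, so we may suppose that it is positive somewhere there. By Lemma 3 and (\ref{mass}), for every $\rho$ there is a $\rho$-regular set $T$ with
\[
\Pb\{X=t^n\}\ge\e^{-2C_0t\ell(t)}\quad\mbox{for all large } t\in T.
\]
Since $A_n>0$, we can take $\rho>C_0/A_n$. Lemma 2(i) shows that $X$ is M-indet.

\head{Proof of Theorem 3.} We may suppose that $q$ is monic.

(i) First let $\tau<2A_n$. Choose $\rho$ such that
\[
\frac{\nu_1}{2A_n}<\rho<\frac{\nu_1}{\tau}=\liminf_{R\to\infty}\frac{H(R)}{\ell(R)},
\]
where $\nu_1/0=\infty$. For large integers $j$ put $R_j=j^2/\log j$ and $M_j=\lceil\rho\,\ell(j^2)\rceil$. Since $\ell(R_j)\sim\ell(j^2)$ and $H$ is integer-valued, $M_j\le H(R_j)$. Let ${\cal K}_j$ be the set of $M_j$ vectors given by Lemma 4 with $R=R_j$.

The interval $[j^2,j^2+2j)$ contains exactly $2jM_j$ numbers
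\[
y=a\cdot k'+b,\qquad k'\in{\cal K}_j,\quad b\in\Z .
\]
Keep any $\lfloor2j\rho\,\ell(j^2)\rfloor$ of them. Their mutual distances are at least $3^{-M_j}\e^{-R_j}=\e^{-o(j^2)}$, and successive intervals are separated by gaps of length $1$. Thus the numbers kept, over all large $j$, form a $\rho$-regular set. The derivative of $y\mapsto q(y)^{1/n}$ tends to $1$, so the image $T$ of this set is also $\rho$-regular.

For each number kept, $b=y+O(M_j)$ is positive. Since $a_1=1$, we have $y=a\cdot k$, where $k\in\N_0^d$ is obtained by adding $b$ to the first coordinate of $k'$. Moreover, $\|k\|\sim\nu_1y$. By (\ref{mass}),
\begin{equation}\label{pos}
\Pb\{X=t^n\}\ge\exp\{-(\nu_1+o(1))\,t\ell(t)\},\qquad t\in T.
\end{equation}
As $\nu_1<2A_n\rho$, Lemma 2(i) shows that $X$ is M-indet.

It remains to treat odd $n$ with $\tau<2\sigma(A_n+B_n)$. Then $\sigma>0$. Choose $\rho$ such that
\[
\frac{\nu_1}{2\sigma(A_n+B_n)}<\rho<\frac{\nu_1}{\tau},
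\]
and construct ${\cal K}_j$ and $T$ as before, so that (\ref{pos}) holds. Fix an index $i$ with $a_i=-\sigma\nu_i/\nu_1$. Let $r_j$ be the least positive integer with $r_ja_i\le-j^2-3j$. The interval $(-j^2-2j,-j^2]$ contains exactly $2jM_j$ numbers
\[
y=r_ja_i+a\cdot k'+b,\qquad k'\in{\cal K}_j,\quad b\in\Z.
\]
Again keep $\lfloor2j\rho\,\ell(j^2)\rfloor$ of them. Since $a\cdot k'=O(M_j)=o(j)$, we have $0\le b=O(j)$. Hence $y=a\cdot k$ for some $k\in\N_0^d$ with
\[
\|k\|=\nu_ir_j+O(j)\sim\nu_1|y|/\sigma .
\]
The values $q(y)$ are negative, and the numbers $|q(y)|^{1/n}$ form a $\rho$-regular set $T'$. By (\ref{mass}),
\[
\Pb\{X=-t^n\}\ge\exp\{-(\nu_1/\sigma+o(1))\,t\ell(t)\},\qquad t\in T'.
\]
As $\nu_1\le\nu_1/\sigma<2(A_n+B_n)\rho$, Lemma 2(ii) shows that $X$ is M-indet.

\vspace{0.1cm}
(ii) Choose $\varepsilon>0$ with $\tau_++3\varepsilon<\tau$. Let $R\to\infty$ along a sequence on which
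\begin{equation}\label{H}
H:=H(R)\le\frac{\nu_1\ell(R)}{\tau_++3\varepsilon}.
\end{equation}
Put $Y=R/(\ell(R)\log R)$. Then $Y\to\infty$, $\ell(Y)\sim\ell(R)$ and $HY=o(R)$. Let $V$ be the polynomials of Lemma 5. By (F2), it is enough to show that $\E[V(X)^2]\to0$.

By the definition of $H(R)$, we have $\dist(a\cdot k,H^{-1}\Z)\le(k_1+\dots+k_d)\e^{-R}$ for $k\in\N_0^d$. So (\ref{mid}) gives
\[
\E\big[V(X)^2;\ -Y\le a\cdot N\le KY\big]\le\e^{2CHY-2R}\,\E[(N_1+\dots+N_d)^2]\to0.
\]

Now let $a\cdot k\notin[-Y,KY]$. By (\ref{norm}) and the definition of $\sigma$,
\[
-\sigma\|k\|/\nu_1\le a\cdot k\le\|k\|/\nu_1 .
\]
In particular $\|k\|\ge\nu_1Y$, and hence $\ell(R)\le(1+o(1))\ell(\|k\|)$ uniformly in these $k$. Combining (\ref{right}), (\ref{left}), (\ref{plus}) and (\ref{H}), we find
\[
2\log|V(q(a\cdot k))|\le(\tau_++2\varepsilon)\frac{H\|k\|}{\nu_1}
\le\Big(\frac{\tau_++2\varepsilon}{\tau_++3\varepsilon}+o(1)\Big)\|k\|\,\ell(\|k\|).
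\]
The last fraction is less than $1$. By (\ref{mass}), there is $c>0$ such that, for large $R$,
\[
\E\big[V(X)^2;\ a\cdot N\notin[-Y,KY]\big]\le\sum_{k\in\N_0^d,\ \|k\|\ge\nu_1Y}\e^{-c\|k\|}\to0.
\]
Thus $X$ is M-det. The proof is complete.

\head{Proof of Corollary 1.} For $n\le2$, condition (ii) implies (i), and Theorem 1 applies. For $n\ge3$, Theorem 2 leaves only the case $p(k)=q(a\cdot k)$ with $a$ as in (\ref{norm}). Since $\partial p/\partial k_i=a_i\,\partial p/\partial k_1$, each $a_i$ is algebraic.

If all $a_i$ are rational, which is condition (ii), then $H(R)$ is bounded and $\tau=\infty$. If some $a_i$ is irrational, Liouville's inequality $\langle ha_i\rangle\ge C^{-1}h^{-C}$ shows that $H(R)$ grows at least exponentially, and $\tau=0$. Theorem 3 decides both cases.

\head{Proof of Corollary 2.} Here $a=(1,\xi)$, $\sigma=0$, $\nu_1=1$ and $\ell(R)\sim\log R$. Put $R_j=-\log\langle h_j\xi\rangle$. By the basic properties of convergents [16], $R_j=\log h_{j+1}+O(1)$, and for large $j$ we have $H(R)=h_j$ on $(R_{j-1},R_j]$. Therefore
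\[
\tau=\limsup_{j\to\infty}\frac{\log R_j}{h_j}=\limsup_{j\to\infty}\frac{\log\log h_{j+1}}{h_j},
\]
and Theorem 3 applies. For almost every $\xi$ we have $h_{j+1}\le h_j^2$ for all large $j$, so $\tau=0$. The irrational $\xi$ with $\langle h\xi\rangle<\exp(-\exp(h^2))$ for infinitely many $h\in\N$ form a dense $G_\delta$ set, and for them $\tau=\infty$.

\head{Proof of Corollary 3.} Now $\ell=1$ and $\nu_i=-\log\theta_i$. By Theorem 2 we need only consider ridge polynomials, normalized by (\ref{norm}). If some $a_i$ is irrational, then $H(R)\to\infty$ and $\tau=0$. If $a=b/b_1$, where the integers $b_i\ge0$ have no common factor, then $H(R)=b_1$ for large $R$. In that case $\sigma=0$ and $\tau=\nu_1/b_1=\min_{i:\,b_i>0}\nu_i/b_i$. Apply Theorem 3.

\head{Proof of Corollary 4.} Let $F$ and $G$ be distributions with finite moments such that $F\le CG$ as measures. If $F$ is M-indet, then so is $G$. Indeed, if $\tilde F\ne F$ has the moments of $F$, then $G+(\tilde F-F)/C$ is another distribution with the moments of $G$.

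Under the first condition, $f(k)\le C\theta^k$ for some $\theta\in(0,\e^{-2A_n})$. Under the second, $\theta^k\le Cf(k)$ for some $\theta\in(\e^{-2A_n},1)$. Compare $Y$ with a geometric variable of ratio $\theta$ and use Corollary 3 with $d=1$.

\section{Comments and Illustrative Example}

For a discrete law on $\R_+$, indeterminacy on $\R$ need not imply indeterminacy on $\R_+$. By Chihara's theorem [17], it does so when there is no atom at zero. All our proofs of indeterminacy go through Lemma 2, which applies equally to the law of $X$ conditioned on $X\ne0$. If $X\ge0$, that conditional law is therefore M-indet on $\R_+$. So is $X$, by the comparison in the proof of Corollary 4. Hence, for $X\ge0$, our results also hold in the Stieltjes sense.

Under Assumption 1, the only polynomials left undecided are the ridge polynomials with $n\ge3$ and $\tau_-\le\tau\le\tau_+$. This range is a single point unless $n$ is even and $\sigma>1/2$.

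In the latter case the threshold can depend on the lower coefficients of $q$. Let $L=N_1-N_2$, where $N_1,N_2$ are independent geometric variables with ratio $\e^{-\nu}$, and take $n=4$. Then $\tau=\nu$, $\tau_-=2\pi$ and $\tau_+=4\pi$. The counting variables $|L|$ and $M=2|L+\frac14|-\frac12$ satisfy (\ref{mass}) with $d=1$, $\alpha=0$ and constants $\nu$ and $\nu/2$, respectively. By Theorem 3 applied to them, $L^4=|L|^4$ has its threshold at $\nu=2\pi$, while $(L+\frac14)^4=(\frac12M+\frac14)^4$ has it at $\nu=4\pi$. So both ends of the range occur.

\head{Example.} {\it Let $N_1,N_2,N_3$ be independent Poisson variables with a common mean.

{\rm (a)} $N_1N_2$ and $N_1^2-N_2$ are M-det, while $N_1^2-N_2^2$ is M-indet.

{\rm (b)} $N_1^3$ and $(N_1+N_2+N_3)^3$ are M-det, while $N_1N_2N_3$ is M-indet.

{\rm (c)} $N_1^3+cN_2$ is M-indet for every real $c\ne0$.}

\vspace{0.1cm}
Part (a) follows from Theorem 1, part (b) from Corollary 1, and part (c) from Theorem 2.

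In (b), all three variables have $m_r^{1/r}$ of exact order $(r/\log r)^3$. Carleman's condition fails for each of them, and no test based on this order of growth can separate them. The indeterminate product is even pointwise no larger than the determinate cube $(N_1+N_2+N_3)^3$. Part (b) also shows that a power and the corresponding product of independent copies, which share their determinacy for the generalized gamma laws in [7], need not do so for Poisson laws.

Berg [18] proved that a sum of two independent M-det variables can be M-indet. Part (c) gives an elementary instance, in which one summand is itself a Poisson variable when $c=1$.

\section*{References}
{\small
\begin{enumerate}
\item[{[1]}] Akhiezer, N.I. {\it The Classical Moment Problem and Some Related Questions in Analysis}. Oliver \& Boyd, Edinburgh, 1965.
\item[{[2]}] Lin, G.D. Recent developments on the moment problem. {\it J. Stat. Distrib. Appl.} {\bf 4} (2017), Article 5.
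\item[{[3]}] Wei, Y.; Zhang, R. A new moment determinacy condition for probability distributions. {\it Theory Probab. Appl.} {\bf 70} (2025), 129--139.
\item[{[4]}] Lin, G.D.; Stoyanov, J.M. New sufficient conditions for moment determinacy via probability density tails. {\it Mathematics} {\bf 13} (2025), 2671; arXiv:2507.05615.
\item[{[5]}] Berg, C. The cube of a normal distribution is indeterminate. {\it Ann. Probab.} {\bf 16} (1988), 910--913.
\item[{[6]}] Slud, E.V. The moment problem for polynomial forms in normal random variables. {\it Ann. Probab.} {\bf 21} (1993), 2200--2214.
\item[{[7]}] Lin, G.D.; Stoyanov, J. Moment determinacy of powers and products of nonnegative random variables. {\it J. Theoret. Probab.} {\bf 28} (2015), 1337--1353.
\item[{[8]}] Borichev, A.; Sodin, M. The Hamburger moment problem and weighted polynomial approximation on discrete subsets of the real line. {\it J. Anal. Math.} {\bf 76} (1998), 219--264.
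\item[{[9]}] Pedersen, H.L. On Krein's theorem for indeterminacy of the classical moment problem. {\it J. Approx. Theory} {\bf 95} (1998), 90--100.
\item[{[10]}] Stoyanov, J.M.; Lin, G.D.; Kopanov, P. New checkable conditions for moment determinacy of probability distributions. {\it Theory Probab. Appl.} {\bf 65} (2020), 497--509.
\item[{[11]}] Volberg, A.L. Weighted density of polynomials on the line for strongly non-symmetric weights. {\it Zap. Nauchn. Sem. LOMI} {\bf 126} (1983), 47--54.
\item[{[12]}] Sodin, S. On a uniqueness theorem of E.~B.~Vul. arXiv:1903.01749.
\item[{[13]}] Levin, B.Ya. {\it Distribution of Zeros of Entire Functions}. Amer. Math. Soc., Providence, 1980.
\item[{[14]}] Bochnak, J.; Coste, M.; Roy, M.-F. {\it Real Algebraic Geometry}. Springer, Berlin, 1998.
\item[{[15]}] Rakhmanov, E.A. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. {\it Sb. Math.} {\bf 187} (1996), 1213--1228.
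\item[{[16]}] Khinchin, A.Ya. {\it Continued Fractions}. Univ. of Chicago Press, Chicago, 1964.
\item[{[17]}] Chihara, T.S. On indeterminate Hamburger moment problems. {\it Pacific J. Math.} {\bf 27} (1968), 475--484.
\item[{[18]}] Berg, C. On the preservation of determinacy under convolution. {\it Proc. Amer. Math. Soc.} {\bf 93} (1985), 351--357.
\end{enumerate}
}

\end{document}
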